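# Dynamic routing at most doubles the scalar stabilization capacity of a lossy multipath network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean square stabilization of a noise-free discrete-time LTI plant by state feedback. Actuation packets travel on paths with fixed delays and independent losses or random gains, the actuator adds what it receives, and a protocol restricts the routing within each frame. For scalar and fully actuated plants, stabilizability is governed by a capacity: $C_{\rm st}$ if the routing is fixed in advance, and $C_{\rm dy}$ if it may depend on the measured states. We express $C_{\rm st}$ through the independence polynomial of the packets' flight intervals, and we prove that
$$C_{\rm st}\le C_{\rm dy}\le\min\{2C_{\rm st},\ C_{\rm st}+\tfrac12\}\quad\text{bits per slot.}$$
The half bit is sharp for Bernoulli losses when zero delay is allowed. The factor two is sharp for general random gains. Whether $C_{\rm dy}>C_{\rm st}$ is undecidable, already for Bernoulli losses, and so is the stabilizability of a scalar plant by dynamic routing.

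## 1. Introduction

A wireless control network usually offers several paths from controller to actuator, some fast and unreliable, others slow and reliable. Di Girolamo, D'Innocenzo and Di Benedetto (2015) proposed to send different commands on different paths and to design them together with the routing. Earlier schemes sent copies of one command (Mesquita et al., 2012; Smarra et al., 2015). Di Girolamo et al. solved the finite-horizon LQR problem for *static* routing, which is fixed a priori. For *dynamic* routing, which reacts to the state, they obtained a recursion that is optimal on a subset of the initial conditions. They named dynamic co-design for protocols such as WirelessHART as the next goal.

This leaves two questions. How much can dynamic routing gain over the best static routing? Can the dynamic problem be solved exactly? We answer both for the stabilization of scalar and fully actuated plants. If all paths may be used at all times, there is nothing to gain, because a packet can carry zero. The questions arise when the protocol forces a choice, and we allow an arbitrary set of admissible frames.

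For a fixed set of paths, Riccati-type stabilizability conditions were given by Tan et al. (2024) and Wang et al. (2024). For one undelayed path and a single-input plant, the threshold is classical (Elia, 2005), and Ranade and Sahai (2019) developed such thresholds into a notion of control capacity. Demirel et al. (2012) co-design forwarding and control with at most one packet in the network at a time. The effects studied here come from routing decisions taken while other packets are still in flight.

Sections 2 and 3 define the model and the two capacities. In Section 4 we solve the static problem: for an integrator, the least mean square error of a schedule is the reciprocal of an explicit polynomial in the delivery odds. We also show that a plant with any input matrix is stabilizable by static routing if its topological entropy is below $C_{\rm st}$, provided it is stabilizable when actuated once per frame.

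Section 5 contains the main result, the two bounds on $C_{\rm dy}$ and their sharpness. They have the same form as the Pinsker–Ebert and Cover–Pombra bounds on the feedback capacity of Gaussian channels (Cover and Pombra, 1989). The problem is different: both of our schemes use feedback, and only the schedule changes. The factor two is proved with a special function, in the manner of Burkholder (1984). The dual process used in the other bounds is borrowed from variance-optimal hedging (Schweizer, 1996).

In Section 6 we prove that exact dynamic co-design is undecidable for a scalar plant. Undecidability is known for products of freely chosen matrices (Paterson, 1970; Blondel and Tsitsiklis, 2000), and we use Paterson's encoding of words. Here the plant is a single number, and the computation is carried out by the packets in flight.

## 2. Network Modeling

The plant receives its input through $r$ paths with integer delays $d_i\ge0$:
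$$x(k+1)=Ax(k)+B\sum_{i=1}^r\sigma_i(k)\,u_i(k-d_i),\qquad u_i(k)=0\ \text{ for }k<0. \tag{1}$$
The real gains $\sigma_i(k)$ are independent over $i$ and $k$ and identically distributed in $k$. They take finitely many values and have mean $\mu_i\neq0$ and positive variance. Put
$$s_i=\mu_i^2/\operatorname{Var}\sigma_i .$$
The network is *Bernoulli* if $\sigma_i(k)\in\{0,1\}$, with loss probability $p_i\in(0,1)$. Then $s_i=(1-p_i)/p_i$, and we call $s_i$ the *odds* of the path in all cases. Other gains arise when a route splits into lossy branches that are recombined with fixed weights, as in Smarra et al. (2015).

In slot $k$ the controller picks an action $a(k)$ from a finite set $\mathcal A$. Each action enables a set of paths, and $u_i(k)=0$ on the others. Different actions may enable the same set. As in TDMA control networks (Alur et al., 2011), time is divided into frames of $\Pi$ slots. The actions of each frame must form a word in a given nonempty set $\mathcal F\subseteq\mathcal A^\Pi$.

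A *dynamic* policy chooses $a(k)$ and the $u_i(k)$ as arbitrary functions of $x(0),\dots,x(k)$. It is *static* if $a(\cdot)$ is a fixed sequence. Logarithms are in base 2, a prime denotes transposition, and $\rho(A)$ is the spectral radius.

## 3. Problem Formulation

The plant is *stabilizable* by a class of policies if one of them gives $E|x(k)|^2\to0$ for every $x(0)$.

**Problem 1.** Determine how much instability can be stabilized by static routing, and how much more by dynamic routing.

The basic case is the integrator $A=B=1$, whose state we call $y$, with $y(0)=1$. An *$n$-frame policy* sends packets in the first $n$ frames only. The subscript $\infty$ marks final values. Let $\Gamma_n^{\rm st}$ and $\Gamma_n^{\rm dy}$ be the suprema of $1/Ey_\infty^2$ over static and dynamic $n$-frame policies, and define
$$C_{\rm st}=\lim_n\frac{\log\Gamma_n^{\rm st}}{2n\Pi},\qquad C_{\rm dy}=\lim_n\frac{\log\Gamma_n^{\rm dy}}{2n\Pi}.$$

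Every enabled path carries a *packet*, possibly of value zero. A packet $j$ sent at time $k_j$ on path $i$ *arrives* at time $t_j=k_j+d_i+1$, whether or not it is lost. In between it is *in flight*. On arrival it adds $(1+\xi_j)w_j$ to $y$, where
$$w_j=\mu_iu_i(k_j),\qquad E\xi_j=0,\qquad E\xi_j^2=1/s_j,$$
and $s_j$ denotes the odds of its path. Packets are *compatible* if their intervals $[k_j,t_j)$ are pairwise disjoint.

The numbers $\Gamma_n$ do not change if the controller is also told the gains of the packets that have arrived. Indeed, such a policy is a finite table of values, and its cost is continuous in them. After a generic small perturbation, each increment of $y$ determines the gains that produced it. We therefore allow this information for the integrator.

We treat arrivals and sendings as separate *events*, with the arrivals first within each slot. Three processes start at 1. The *prediction* $\hat y$ is the state plus the means $w_j$ of the packets in flight. The other two are $Z$ and $L$, whose values when $j$ is sent are denoted $Z_j$ and $L_j$. With $\eta_j=-s_j\xi_j$, the updates are
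$$\begin{aligned}&\text{sending of }j:&&\hat y\leftarrow\hat y+w_j;\\ &\text{arrival of }j:&&\hat y\leftarrow\hat y+\xi_jw_j,\qquad Z\leftarrow Z+s_jZ_j,\qquad L\leftarrow L+\eta_jL_j.\end{aligned} \tag{2}$$
Note that $E\eta_j=0$ and $E\eta_j^2=s_j$. In a Bernoulli network, $\eta_j=-1$ on delivery and $\eta_j=s_j$ on loss.

**Lemma 1.** *For every $n$-frame policy,*
$$Z_\infty=\sum_{I\text{ compatible}}\ \prod_{j\in I}s_j,\qquad E[L_\infty y_\infty]=1, \tag{3}$$
*where $I$ ranges over sets of sent packets, including the empty set. In particular $1/Ey_\infty^2\le EL_\infty^2$. For static routing, $EL^2=Z$ at every event.*

*Proof.* When $j$ arrives, the new compatible sets of arrived packets consist of $j$ and a compatible set that had arrived by time $k_j$. Their total weight is $s_jZ_j$, which gives the first formula.

The quantity $L\hat y-\sum_{\text{in flight}}w_jL_j$ is unchanged by a sending. Its conditional mean is unchanged by an arrival, since $E[\eta_j\xi_j]=-1$. This gives the second formula, and Cauchy–Schwarz gives the bound. For static routing, $EL^2$ and $Z$ obey the same recursion. ∎

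**Proposition 1.** *Let $D=\lceil\max_id_i/\Pi\rceil$. For either class of policies the limit $C$ exists, and*
$$\frac{\log\Gamma_n}{2(n+D)\Pi}\le C\le\frac{\log\Gamma_n}{2n\Pi}. \tag{4}$$
*If $\rho(A)\ge1$, the condition $\log\rho(A)<C$ is necessary for stabilizability. It is also sufficient if the plant is fully actuated, that is, if $B$ has full row rank.*

*Proof.* By Lemma 1, $1\le\Gamma_n<\infty$. Conditioning on the gains of all packets sent in the first $n$ frames gives $\Gamma_{n+n'}\le\Gamma_n\Gamma_{n'}$. Hence the limit exists and satisfies the upper bound.

If all nonzero packets of a policy arrive by time $N=n\Pi$, the policy can be repeated every $N$ slots, scaled by the current state. For such a policy,
$$Ey_\infty^2\le1/\gamma\quad\Longrightarrow\quad C\ge\frac{\log\gamma}{2N}. \tag{5}$$
Appending $D$ frames of zero inputs to an $n$-frame policy now gives the lower bound in (4).

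Suppose (1) is stabilized. Take $e^*A=\lambda e^*$ with $|\lambda|=\rho(A)$, and a real $x(0)$, normalized so that $e^*x(0)=1$. Then $y(k)=\operatorname{Re}(\lambda^{-k}e^*x(k))$ is a trajectory of the integrator. Choose $N=n\Pi$ with $E|e^*x(N)|^2\le1/2$, and set to zero the packets arriving after $N$. Then (5) applies with $\gamma=2\rho(A)^{2N}$.

Conversely, let $\log\rho(A)<C'<C$. Repetition gives a policy for the integrator, with inputs $\tilde u_i$, such that $Ey(k)^2=O(2^{-2kC'})$. Choose $u_i(k)$ with $Bu_i(k)=A^{k+d_i+1}x(0)\tilde u_i(k)$. Then $x(k)=A^kx(0)y(k)$, which tends to zero in mean square. The value $y(k)$ can be read from $x(k)$ unless $A^kx(0)=0$, in which case the state remains zero. ∎

## 4. Capacity of static routing redundancy

Fix a finite set of packets. At each event, let $W$ be the sum in (3) taken over the packets not yet sent, and let $W_j$ be its value when $j$ arrives. It starts at $Z_\infty$ and ends at 1. Its values just before and just after the sending of $j$ satisfy
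$$W^-=W^++s_jW_j. \tag{6}$$

**Theorem 1.** *For the integrator with a fixed set of packets, the least value of $Ey_\infty^2$ is $1/Z_\infty$. It is attained by the linear law*
$$w_j=-\frac{s_jW_j}{W^-}\,\hat y. \tag{7}$$
*Hence $\Gamma_n^{\rm st}$ is the maximum of $Z_\infty$ over sequences of $n$ admissible frames.*

*Proof.* Lemma 1 gives $Ey_\infty^2\ge1/Z_\infty$. Under (7), and from any intermediate state, the quantity
$$\frac{\hat y^2}{W}+\sum_{\text{in flight}}\frac{w_j^2}{s_jW_j} \tag{8}$$
is unchanged by sendings, by (6), and its conditional mean is unchanged by arrivals. It starts at $1/Z_\infty$ and ends at $y_\infty^2$. ∎

Induction over the events also shows that, when (7) is used from the start,
$$\hat y=WL/Z_\infty,\qquad w_j=-s_jW_jL_j/Z_\infty. \tag{9}$$

**Corollary 1.** *Let $\Pi=1$. For each admissible action $a$, let $\Lambda_a\ge1$ solve $\Lambda_a=1+\sum_is_i\Lambda_a^{-d_i}$, with the sum over the paths enabled by $a$. Let $\Lambda=\max_a\Lambda_a$. Then $C_{\rm st}=C_{\rm dy}=\frac12\log\Lambda$.*

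*Proof.* Write $Z(k)$ and $L(k)$ for the values after the arrivals of slot $k$. Under the constant action $a$, eventually $Z(k)=Z(k-1)+\sum_is_iZ(k-1-d_i)$, so $Z$ grows at rate $\Lambda_a$. Under any policy,
$$\Lambda^{-k}L(k)^2+\sum_{\text{in flight}}\Lambda^{-t_j}s_jL_j^2$$
is a supermartingale. Lemma 1 then gives $\Gamma_n^{\rm dy}\le\Lambda^{n+D}$. ∎

For instance, when all paths are available, a scalar plant with pole $|\alpha|\ge1$ and $B\ne0$ is stabilizable if and only if $\sum_is_i\alpha^{-2d_i}>\alpha^2-1$.

The static capacity also applies to underactuated plants. Let $h(A)=\sum_i\max\{0,\log|\lambda_i(A)|\}$ be the topological entropy.

**Theorem 2.** *If $(A^\Pi,B)$ is a stabilizable pair and $h(A)<C_{\rm st}$, then (1) is stabilizable by a periodic routing and a periodic linear feedback. No number larger than $C_{\rm st}$ has this property.*

*Proof.* The last claim follows from Proposition 1 for scalar plants. The feedback constructed below has exponentially decaying inputs, so we may discard the stable modes. Thus all eigenvalues have modulus at least 1, and $(A^\Pi,B)$ is controllable.

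For every large prime $n$, the map $z\mapsto z^n$ is injective on the spectrum of the invertible matrix $A^\Pi$. Hence $(F,B)$ is controllable, where $F=A^N$ and $N=n\Pi$. By (4), for large $n$ there is an admissible set of packets, all arriving by time $N$, with $Z_\infty>(\det F)^2$. For these packets,
$$x(N)=Fx(0)+\sum_j(1+\xi_j)w_j,\qquad w_j\in\mathcal B_j:=A^{N-t_j}\operatorname{Im}B.$$

Given $X\succeq0$, define a matrix $P$ backwards over the events. It equals $X$ at the end and is unchanged at arrivals. At the sending of $j$,
$$z'P^-z=\min_{w\in\mathcal B_j}\big\{(z+w)'P^+(z+w)+w'P_jw/s_j\big\},$$
where $P_j$ is the value at the arrival of $j$. Let $P_0$ be the initial value, and let $\hat y=A^{N-k}x(k)+\sum_{\text{in flight}}w_j$. Then $\hat y'P\hat y+\sum_{\text{in flight}}w_j'P_jw_j/s_j$ is a submartingale, and it is a martingale under a minimizing linear law. So the least value of $E[x(N)'Xx(N)]$ is $x(0)'\mathcal R(X)x(0)$, where $\mathcal R(X)=F'P_0F$. Theorem 1, applied to each coordinate of $X^{1/2}x(N)$, gives
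$$X/Z_\infty\preceq P_0\preceq X. \tag{10}$$

We claim that if $X\succ0$ and all $\mathcal B_j\ne0$, then
$$\det P_0\le\det X/Z_\infty. \tag{11}$$
Restricting $w$ to the multiples of a unit vector $b\in\mathcal B_j$ gives
$$\frac1{\det P^-}\ge\frac1{\det P^+}\Big(1+s_j\frac{b'P^+b}{b'P_jb}\Big)\ge\frac1{\det P^+}+\frac{s_j}{\det P_j}.$$
The second inequality holds because $P^+\preceq P_j$ and $b'Pb/\det P$ is the determinant of the form $P^{-1}$ restricted to $b^\perp$. Comparison with (6) proves (11).

For $\epsilon>0$, apply Brouwer's theorem to $X\mapsto\mathcal R(X)+\epsilon I$, normalized to trace 1. This map preserves the set $\{X\succeq\epsilon'I,\ \operatorname{tr}X=1\}$ for small $\epsilon'>0$. We obtain $X_\epsilon\succ0$ of trace 1 with
$$\mathcal R(X_\epsilon)+\epsilon I=r_\epsilon X_\epsilon .$$
If some $r_\epsilon\le1$, then $\mathcal R(X_\epsilon)\prec X_\epsilon$, and repeating the minimizing law stabilizes the plant exponentially.

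Otherwise, let $\epsilon\to0$ along a sequence on which $(X_\epsilon,r_\epsilon)\to(X,r)$, with $r\ge1$. Each $z'\mathcal R(X)z$ is an infimum of linear functions of $X$, and so is upper semicontinuous. With (10), this gives
$$F'XF/Z_\infty\preceq rX\preceq\mathcal R(X).$$
The first inequality shows that $\ker X$ is a proper $F$-invariant subspace. It contains no $\mathcal B_j$, because each pair $(F,A^{N-t_j}B)$ is controllable. So (11) applies on the quotient by $\ker X$. If $\bar F$ is the induced map, taking determinants in the second inequality gives
$$1\le(\det\bar F)^2/Z_\infty\le(\det F)^2/Z_\infty<1,$$
a contradiction. ∎

## 5. Capacity of dynamic routing redundancy

When the constraint links different slots, dynamic routing can help. Take a fast path with $d_1=1$, $p_1=1/2$ and a slow path with $d_2=2$, $p_2=1/3$. A frame of five slots uses both paths in slot 0, and then either the slow path in slot 2 or the fast path in slot 3. Both choices have $Z_\infty=8$. Static routing therefore stabilizes a scalar plant with pole $\alpha$ exactly when $\alpha^{10}<8$.

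Now send mean $-w$ on the slow path and the value $-(1-w)$ on the fast one. Use slot 2 if the fast packet is lost, and slot 3 otherwise. By (8) the cost is $(1-w)^2/6+3w^2/8$, whose minimum is $3/26$. So dynamic routing works whenever $\alpha^{10}<26/3$.

The next theorem bounds every gain of this kind. For $d\ge0$, let $\phi_d\in(1,2]$ solve $\phi^d(\phi-1)=1$. Thus $\phi_0=2$, and $\phi_1$ is the golden ratio.

**Theorem 3.** *Suppose all delays are at least $d$. Every policy for the integrator whose packets arrive by time $N$ satisfies*
$$E[Z_\infty^2\,y_\infty^2]\ge1,\qquad E[Z_\infty\,y_\infty^2]\ge\phi_d^{-N}. \tag{12}$$
*Consequently,*
$$C_{\rm st}\le C_{\rm dy}\le\min\{2C_{\rm st},\ C_{\rm st}+\tfrac12\log\phi_d\}. \tag{13}$$

In (12), $Z_\infty$ is random: it is the polynomial (3) of the schedule that the policy happens to produce. These two inequalities do not involve the set of admissible frames.

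The proof uses the following function. For $Z\ge1$, a nonnegative step function $M$ on $(0,\infty)$ with bounded support, and $q\ge0$, put
$$f_{Z,M}(q)=\inf\Big\{\frac23\int_0^\infty b\big[(Z+M(b)+U(b))^3-Z^3\big]db\ :\ U\ge0,\ \int_0^\infty U\ge q\Big\}. \tag{14}$$
The function $M$ will describe the packets in flight, and $U$ stands for packets still to be sent.

**Lemma 2.** *The function $f_{Z,M}(q)-Zq^2$ is convex and nondecreasing on $[0,\infty)$. It vanishes if $M=0$.*

*Proof.* For $\lambda\ge0$, the function $U_\lambda(b)=\big(\sqrt{\lambda/b}-Z-M(b)\big)_+$ minimizes
$$\tfrac23b\,(Z+M(b)+U)^3-2\lambda U$$
over $U\ge0$ at every $b$, and it has finite cost in (14). The map $q(\lambda)=\int U_\lambda$ is a continuous increasing bijection of $[0,\infty)$. Therefore $U_\lambda$ is optimal at $q(\lambda)$, and $2\lambda$ is a subgradient of $f_{Z,M}$ there. Since the inverse map $\lambda(q)$ is continuous, $f_{Z,M}$ has derivative $2\lambda(q)$.

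The derivative $\partial U_\lambda/\partial\lambda$ is at most $1/(2\sqrt{\lambda b})$, and it vanishes for $b>\lambda/Z^2$. Hence, almost everywhere,
$$\frac{dq}{d\lambda}\le\int_0^{\lambda/Z^2}\frac{db}{2\sqrt{\lambda b}}=\frac1Z,$$
with equality if $M=0$. So $2\lambda(q)-2Zq$ starts at zero and is nondecreasing. If $M=0$ it is identically zero, and $f_{Z,0}(0)=0$. ∎

*Proof of Theorem 3.* Give each packet a mass $m_j=s_jZ_j$ and a level $b_j=|w_j|\sqrt{Z_j}/m_j$. Then
$$m_jb_j=|w_j|\sqrt{Z_j},\qquad m_jb_j^2=w_j^2/s_j. \tag{15}$$
At each event define
$$M(b)=\sum_{\text{in flight}}m_j\mathbf 1[b<b_j],\qquad V=f_{Z,M}\big(\sqrt Z\,|\hat y|\big).$$
By Lemma 2, $V=Z^2\hat y^2$ when no packet is in flight. So $V$ starts at 1 and ends at $Z_\infty^2y_\infty^2$. The number of events is bounded, so it suffices to show that $V$ is a submartingale. A superscript $+$ marks values after the event.

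*Sending of $j$.* Here $Z^+=Z=Z_j$. If $U$ is feasible for $V^+$, then $U+m_j\mathbf 1[b<b_j]$ has the same cost in the problem defining $V$. It is feasible there, since by (15) its integral is at least
$$\sqrt Z\,(|\hat y+w_j|+|w_j|)\ge\sqrt Z\,|\hat y|.$$
Thus $V\le V^+$.

*Arrival of $j$.* Here $Z^+=Z+m_j$ and $M^+=M-m_j\mathbf 1[b<b_j]$, and neither depends on $\xi_j$. Compare the old and new integrands of (14) for the same $U$.

- For $b\ge b_j$ we have $M^+=M$. The old integrand is at most the new one, because $(Z+t)^3-Z^3$ is nondecreasing in $Z$ for $t\ge0$.
- For $b<b_j$ we have $Z+M=Z^++M^+$. The old integrand exceeds the new one by $\frac23b\big((Z^+)^3-Z^3\big)\le2b\,m_j(Z^+)^2$.

Integrating, and using (15) and $Z\le Z^+$, we obtain
$$V\le\psi(\hat y)+(Z^+)^2w_j^2/s_j,\qquad\text{where }\ \psi(t)=f_{Z^+,M^+}\big(\sqrt{Z^+}\,|t|\big).$$
By Lemma 2, $\psi(t)-(Z^+)^2t^2$ is convex on $\mathbb R$. Jensen's inequality, conditionally on the past, gives
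$$EV^+=E\,\psi(\hat y+\xi_jw_j)\ge\psi(\hat y)+(Z^+)^2w_j^2/s_j\ge V.$$
This proves the first inequality in (12).

For the second, let $\eta_{kt}$ and $s_{kt}$ be the sums of $\eta_j$ and $s_j$ over the packets sent at time $k$ that arrive by time $t$. Then
$$L(t)=1+\sum_{k<t-d}L(k)\eta_{kt},\qquad Z(t)=1+\sum_{k<t-d}Z(k)s_{kt}.$$
By Cauchy–Schwarz, omitting the terms with $s_{kt}=0$,
$$\frac{L(t)^2}{Z(t)}\le1+\sum_{k<t-d}\frac{L(k)^2}{Z(k)}\,\frac{\eta_{kt}^2}{s_{kt}}.$$
Given the past at time $k$, the last factor has mean 1. So $r_t=E[L(t)^2/Z(t)]$ satisfies $r_t\le1+\sum_{k<t-d}r_k$. Induction gives $r_t\le\phi_d^t$, since
$$1+\frac{\phi_d^{t-d}-1}{\phi_d-1}=1+\phi_d^t-\phi_d^d\le\phi_d^t .$$
Finally, Lemma 1 gives $1=(E[L_\infty y_\infty])^2\le r_N\,E[Z_\infty y_\infty^2]$.

Every schedule produced by an $n$-frame policy is an admissible static schedule. So $Z_\infty\le\Gamma_n^{\rm st}$ by Theorem 1, and (12) yields
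$$\Gamma_n^{\rm dy}\le\min\big\{(\Gamma_n^{\rm st})^2,\ \phi_d^{(n+D)\Pi}\,\Gamma_n^{\rm st}\big\}.$$
This implies (13). ∎

Neither constant can be lowered.

**Theorem 4.** *For every $d\ge0$ and $\epsilon>0$, among the networks with all delays at least $d$ there are*

*(a) a network with three-valued gains for which $C_{\rm dy}\ge(2-\epsilon)C_{\rm st}$ and $C_{\rm st}>0$;*

*(b) a Bernoulli network for which $C_{\rm dy}\ge C_{\rm st}+\frac12\log\phi_d-\epsilon$.*

*Proof.* (a) Fix $\theta>1$ and $n$. For $0\le i<j\le n$, take a path with odds $s_{ij}=(\theta^j-\theta^{j-1})/\theta^i$ and gain $1+\xi$. Here $\xi=\pm(\delta s_{ij})^{-1/2}$ with probability $\delta/2$ each, and $\xi=0$ otherwise.

Define routing procedures $\mathcal P_n,\dots,\mathcal P_0$ as follows. The procedure $\mathcal P_n$ does nothing. The procedure $\mathcal P_i$ sends at once one packet on each path $(i,j)$, $j>i$, and these arrive in increasing order of $j$. At the arrival of at most one of them, say $j$, it may call $\mathcal P_j$. Choose the delays by downward induction on $i$, at least $d$ and so far apart that a called procedure ends before the next older packet arrives. The admissible frames are the runs of $\mathcal P_0$, padded to a common length $\Pi$ within which all packets arrive.

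By (2) and induction, $Z=\theta^i$ whenever $\mathcal P_i$ starts, and its own packets add $\theta^n-\theta^i$ to $Z$. Hence $\Gamma_1^{\rm st}\le n\theta^n$.

Let $F_n=1$ and $F_i=1+\sum_{j>i}s_{ij}F_j$. Then $F_i=(2\theta-1)F_{i+1}-(\theta-1)$, and so
$$F_0=\tfrac12\big(1+(2\theta-1)^n\big).$$
Consider the following dynamic policy. When $\mathcal P_i$ starts with prediction $\hat y$, it sends the means $-\hat y\,s_{ij}F_j/F_i$, which leaves the prediction $\hat y/F_i$. It calls $\mathcal P_j$ at the first arrival $j$ with $\xi\ne0$.

Let $c_i\hat y^2$ be the mean square of the prediction when $\mathcal P_i$ ends, so that $c_n=1$. Packets arriving after the called procedure has ended add a bounded variance on an event of probability $O(\delta)$. Therefore, as $\delta\to0$,
$$c_i\le\frac1{F_i^2}+\sum_{j>i}c_j\frac{s_{ij}F_j^2}{F_i^2}+O(\delta).$$
By induction $c_i\le1/F_i+O(\delta)$. For small $\delta$, (4) and (5) give
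$$\frac{C_{\rm dy}}{C_{\rm st}}\ge\frac{n\log(2\theta-1)-1}{n\log\theta+\log n}.$$
Let $n\to\infty$ and then $\theta\to1$.

(b) Take $\Pi=n$. For every interval $[k,t)\subseteq[0,n)$ of length at least $d+1$, provide a *regular* packet with this flight interval and odds $\theta^{t-k+1}$. For $t=n$, provide also a *fallback* packet with odds $\theta^{n-k}$.

The number of tilings of $[0,n)$ by such intervals satisfies $q_n=q_{n-1}+q_{n-d-1}$ for large $n$, so it grows at rate $\phi_d$. Choose $\nu$ such that the number $K$ of tilings with exactly $\nu$ intervals is at least $q_n/n$. A frame is admissible if it enables regular packets in at most $\nu$ slots. Fallback packets are always enabled. We let $\theta\to\infty$ with $n$ fixed.

A compatible set has weight $\theta^e$, where $e$ is its total length plus its number of regular packets. Thus $e\le n+\nu$. For a fixed frame, a set with $e=n+\nu$ is determined by the end of its last regular packet. Hence
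$$\Gamma_1^{\rm st}\le(n+o(1))\,\theta^{n+\nu}.$$

The dynamic policy splits the required correction $-1$ into $K$ equal shares, one for each tiling with $\nu$ intervals. Each share is sent on the first interval of its tiling, and after each loss on the next one. Regular packets are enabled only in slots where some share is waiting. Once $\nu$ such slots have been used, waiting shares go on the fallback packet instead. Then $y_\infty$ is the fraction of shares never delivered.

Let $\mathcal L$ be the set of lost packets that carried a share. A given value of $\mathcal L$ has probability at most $\theta^{-e(\mathcal L)}$, with $e$ as above. The attempts of an undelivered share tile $[0,n)$, and there are two cases.

- The share used a fallback packet. It then made at most $\nu-1$ regular attempts. But at least $\nu$ regular packets were lost, since losses arrived in $\nu$ different slots. So $e(\mathcal L)>n+\nu$.
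- The share used only regular packets. Then $e(\mathcal L)\ge n+\nu$. Equality holds only if $\mathcal L$ is its tiling, and then $y_\infty=1/K$.

It follows that $Ey_\infty^2\le(1/K+o(1))\theta^{-n-\nu}$. By (4) and (5),
$$C_{\rm dy}-C_{\rm st}\ge\frac{\log(K/n)}{2n}-o(1).$$
The first term on the right tends to $\frac12\log\phi_d$ as $n\to\infty$. ∎

## 6. Undecidability of dynamic co-design

An instance of the Post correspondence problem is a list of pairs of words over $\{1,2\}$. A solution is a nonempty sequence of pairs whose first words and second words have the same concatenation. Existence of a solution is undecidable for lists of five pairs (Neary, 2015).

**Theorem 5.** *From an instance with five pairs one can compute an integer $\alpha\ge2$ and a Bernoulli network with rational loss probabilities, delays between 1 and 24, $\Pi=15$ and twelve admissible frames, such that*

- *$C_{\rm st}=\log\alpha$;*
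- *$C_{\rm dy}>C_{\rm st}$ if and only if the instance has a solution.*

*Hence it is undecidable whether dynamic routing increases the capacity, and whether it can stabilize the scalar plant $A=\alpha$, $B=1$.*

The number of paths depends on the instance. The theorem concerns the exact threshold, and the approximations (4) remain valid.

*Proof.* The process $L$ will simulate the instance for as long as the packets of the simulation are delivered. One frame will test the result, and it will be profitable only when a solution has been found.

*Step 1: encoding.* For a sequence $\omega$ of pairs, let $X$ and $Y$ be its two concatenations read in base 3. Let $\beta=3^m$, where $m$ is the greatest length of a word in the list. Let $Q=0$ for the empty sequence, and update $Q\leftarrow\beta(Q+1)$ whenever a pair is appended. Then $0\le X,Y\le Q$. Put
$$G(\omega)=(Q+1,\ -4Q-X-Y-1,\ Q+X,\ Q+Y,\ Q,\ 0)'.$$
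The entries of $G(\omega)$ sum to zero, and the nonzero ones have moduli within a factor 7 of each other.

The numbers $1,X,Y,Q$ are integer linear forms in $G(\omega)$. So for each pair $p$ we can compute integer matrices $N_p$ and $\bar N_p$ such that, for all $\omega$,
$$N_pG(\omega)=G(\omega p),\qquad\bar N_pG(\omega)=\big(1,0,0,0,0,\ X(\omega p)-Y(\omega p)\big)'.$$
For each of these ten matrices $N$, put $H_{ij}=h_0-N_{ij}+N_{i-1,j}$. Here $N_{0j}=0$, and the integer $h_0$ makes all entries positive. The entry $H_{66}$ will be changed below. Whatever its value,
$$-\sum_{l\le i}\sum_jH_{lj}G_j(\omega)=(NG(\omega))_i. \tag{16}$$

Let $e_i$ be the coordinate vectors of $\mathbb R^6$ and $\mathbf 1$ their sum. For an integer $R\ge300$ and a rational $\Delta\ge1$, both chosen below, define
$$T=\big(\mathbf 1\mathbf 1'+\operatorname{diag}(1,1,1,1,1,\Delta)\big)\operatorname{diag}(R,R^2,\dots,R^6),\qquad S=T-e_1e_6'.$$
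Both matrices have positive entries, and $T$ is invertible.

*Step 2: the frames.* The action in slot 0 enables no path and identifies the frame. Slot $2i$ is called *tick $i$*, for $1\le i\le7$. All packets described below use separate paths.

There are ten *working* frames, one for each matrix $H$. For $i,j\le6$, such a frame sends at tick $j$ a group of $H_{ij}$ packets, each with odds $S_{ij}/H_{ij}$. They arrive at tick $i$ of the next frame.

There are two *closing* frames, each given by a vector $c\in\mathbb R^6$ with $c_1>\dots>c_6>c_7:=1$. At tick $i\le6$, such a frame sends one packet with odds $c_i/c_{i+1}-1$, which arrives at tick $i+1$. At tick 7 it sends three *seed* packets. Two have odds 3 and arrive at tick 2 of the next frame. The third has odds 1 and arrives at tick 3 of the next frame.

*Step 3: the reachable values of $L$.* In a working frame, let $\ell\in\mathbb R^6$ list the values of $L$ at ticks $1,\dots,6$. Call $\ell$ *flagged* if $|\ell_6|\ge\frac12\max_i|\ell_i|$. We choose the parameters so that the following holds.

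(∗) If the instance has no solution, then in every working frame $\ell$ is flagged or is a multiple of some $G(\omega)$.

If the very first frame is working, then $\ell=\mathbf 1$, which is flagged. After a closing frame, $\ell$ is a multiple of $(1,a,b,b,b,b)'$ with $a\in\{-1,3,7\}$ and $b=a\pm1$. The case $(a,b)=(-1,0)$ gives $G(\emptyset)$, and the other five cases are flagged.

For two consecutive working frames, (2) gives
$$\ell_i^+=\ell_6+\sum_{l\le i}\sum_j\Theta_{lj}\ell_j,\qquad\Theta_{lj}=-H_{lj}+\kappa_{lj}\Big(1+\frac{S_{lj}}{H_{lj}}\Big).$$
Here $H$ belongs to the earlier frame, and $\kappa_{lj}$ counts the losses in group $(l,j)$.

Suppose first that $\ell=G(\omega)$. By (16),
$$\ell_i^+=(N\ell)_i+\sum_{j\le5}J_{ij}\ell_j,\qquad J_{ij}=\sum_{l\le i}\kappa_{lj}\Big(1+\frac{S_{lj}}{H_{lj}}\Big).$$
We have $0\le J_{ij}\le J_{6j}$. If $\bar H$ bounds the first five columns of all the matrices $H$, then $J_{6j}$ is zero or lies in $[R^j/\bar H,\ 6(\bar H+2R^j)]$.

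If every $J_{6j}\ell_j$ vanishes, then $\ell^+=N\ell$. This vector is $G(\omega p)$, or is flagged, or equals $e_1$. The last case occurs only when $\omega p$ is a solution.

Otherwise let $j$ be the largest index with $J_{6j}\ell_j\ne0$. The remaining terms of $\ell_i^+$ are $O(R^{j-1}|\ell_j|)$, with a constant computable from $\bar H$ and the matrices $N$. Fix $R$ so large that their sum has modulus at most $\frac13J_{6j}|\ell_j|$. Then $\ell^+$ is flagged.

Suppose next that $\ell$ is flagged. Let $K$ be the largest value of $1+2\sum_{(i,j)\ne(6,6)}(H_{ij}+S_{ij})$ over the ten frames. It does not depend on $\Delta$. Set $H_{66}=2K$ in every working frame, and require $\Delta$ to be large enough that $S_{66}\ge2H_{66}^2$. Then $|\Theta_{66}|\ge2K$ for every outcome. Hence $|\ell_i^+|\le K|\ell_6|\le|\ell_6^+|$ for $i\le5$, and $\ell^+$ is flagged. This proves (∗).

*Step 4: choice of the closing frames.* At the start of a frame, let $v_i$ be the sum of $s_jL_j^2$ over the packets in flight that arrive at tick $i$, with $L^2$ added when $i=1$. Write $\ell^2$ for the entrywise square, and let $\Sigma$ be the lower triangular matrix of ones. Conditionally on the start of the frame:

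- a working frame has $E\ell^2=\Sigma v$ and $v^+=T\ell^2$;
- a closing frame ends with $EL^2=c'v$ and $v^+=L^2v^0$, where $v^0=(1,6,1,0,0,0)'$.

Start from a value of $\Delta$ that meets the requirement of Step 3. Take an integer $\alpha\ge2$ such that $\Lambda=\alpha^{30}$ exceeds the Perron root of $T\Sigma$, and increase $\Delta$ until this root equals $\Lambda$. The resulting $\Delta$ is rational and computable, because $\det(\Lambda I-T\Sigma)$ is affine in $\Delta$ and not identically zero.

Let $\pi$ be the positive rational vector with $\pi'T\Sigma=\Lambda\pi'$ and $\pi'v^0=\Lambda$. Since $\Lambda\pi_i=\sum_{l\ge i}(\pi'T)_l$, its entries decrease strictly. Also $\Lambda\pi_6=(\pi'T)_6>\pi'v^0$, so $\pi_6>1$.

The *reset* frame has $c=\pi$. The *test* frame has $c=\pi+\epsilon\gamma$, where
$$\gamma'=g'T^{-1},\qquad g=(1,-5,-5,-5,-5,-5)'.$$
Choose a rational $\epsilon>0$ so small that $c_1>\dots>c_6>1$ and
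$$\sum_iv_i^*\frac{\pi_i^2}{\pi_i+\epsilon\gamma_i}<\sum_iv_i^*\pi_i,\qquad v^*=Te_1. \tag{17}$$
This is possible because the left side has derivative $-\gamma'v^*=-1$ at $\epsilon=0$.

*Step 5: upper bounds.* Put $\Phi=\pi'v$. A working or reset frame gives $E\Phi^+=\Lambda\Phi$. The test frame gives $E\Phi^+=\Lambda(\Phi+\epsilon\gamma'v)$.

After a closing frame we have $\gamma'v\le0$. To see this, write $(T^{-1}v^0)_j=z_jR^{-j}$. Solving the linear system gives $\sum_jz_j=8/(6+1/\Delta)\in[8/7,4/3]$, and therefore $z_1\le-1/7$ and $z_j\ge-4/3$ for all $j$. Thus
$$\gamma'v^0\le-\frac1{7R}+\frac{100}{3R^2}<0.$$
After a working frame,
$$\gamma'v=\ell_1^2-5\sum_{j\ge2}\ell_j^2. \tag{18}$$

Under static routing, (18) has nonpositive mean, since $E\ell_1^2\le E\ell_2^2$. So $E\Phi=O(\Lambda^n)$ after $n$ frames, the first frame contributing at most a constant factor. Working frames alone give $E\Phi=\pi_1\Lambda^n$. Since $EL_\infty^2=E\mathbf 1'v$ lies between $E\Phi/\pi_1$ and $E\Phi$, Lemma 1 and Theorem 1 give $C_{\rm st}=\frac1{30}\log\Lambda=\log\alpha$.

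If the instance has no solution, (∗) makes (18) nonpositive for every outcome. For flagged $\ell$ this follows from $\ell_1^2\le4\ell_6^2$. For multiples of $G(\omega)$ it follows from $\sum_j\ell_j=0$ and Cauchy–Schwarz. So $EL_\infty^2=O(\Lambda^n)$ uniformly over dynamic policies, and Lemma 1 gives $C_{\rm dy}=C_{\rm st}$.

*Step 6: a solution gives a gain.* Let $p_1\cdots p_t$ be a solution. Consider a cycle that begins at tick 7 of a closing frame with the sending of the seeds. It continues with the working frames of $N_{p_1},\dots,N_{p_{t-1}},\bar N_{p_t}$, one further working frame, and the reset frame. It ends at tick 7, just before the next seeds.

The cycle lasts $15n$ slots, where $n=t+2$, and all its packets arrive within it. By Step 4 its polynomial is $Z_\infty=\Lambda^{n-1}\pi'v^0=\Lambda^n$. The law (7) therefore has cost $\Lambda^{-n}$.

Follow this law until the closing frame starts. By (8) and (9), finishing with the closing frame $c$ and its own law (7) has conditional cost
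$$\Lambda^{-2n}\sum_iv_i\pi_i^2/c_i.$$
With positive probability the seeds produce $G(\emptyset)$ and all packets of the first $t$ working frames are delivered. Then $\ell=e_1$ in the last working frame, so $v=v^*$. On this event, use the test frame in place of the reset frame. By (17), the cost falls strictly below $\Lambda^{-n}$. Repeating the cycle gives $C_{\rm dy}>\log\alpha$.

The statement on stabilizability follows from Proposition 1. ∎

## 7. Conclusion

For scalar and fully actuated plants in model (1), whatever the admissible frames, dynamic routing can at most square the supremum of the stabilizable spectral radii, and can at most multiply it by $\sqrt2$. Both limits are approached within the model. No algorithm can always tell whether there is any gain. Static co-design has an explicit optimal linear controller for each schedule and always reaches at least half of the dynamic capacity.

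Two questions remain open. Our examples for the factor two use three-valued gains, so the best multiplicative constant for Bernoulli losses alone is only shown to lie in $(1,2]$. For underactuated plants we have the sufficient condition of Theorem 2 and the necessary condition $\log\rho(A)<2C_{\rm st}$, but not the exact gain of dynamic routing.
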